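\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\KL}{\mathcal D_{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}

\title{Trust Region Paths in Partially Observable Environments:\\
A Sharp Memory Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust region methods try to improve a policy monotonically through steps of small KL divergence. We ask how much of its history a policy must see for an optimal policy to be reachable in this way, and how many steps are needed. Consider an episodic POMDP with horizon $H$, $A$ actions and returns in $[0,1]$, and policies that see the current observation and the last $k$ observation--action pairs. Both answers are governed by $\Lambda=HA^{-k}$. In every such POMDP, a path of $O(\sqrt{(1+\Lambda)/\delta})$ steps of trajectory divergence at most $\delta$ leads from the uniform policy to an optimal policy of the class. It stays in the class, and its return never falls more than $O(\Lambda)$ below an earlier value. We prove matching lower bounds on the number of steps and, for small $\delta$, on the loss. When $\Lambda$ is large, there are POMDPs in which every path gives up almost all of its initial return. The transition is therefore at window length $\log_A H$. No observability, mixing or coverage assumption is made, and the bounds do not depend on the number of states or observations.
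\end{abstract}

\section{Introduction}

In reinforcement learning (RL), a policy is usually improved through many small changes, and the intermediate policies are run in the environment. It therefore matters how many changes are needed and whether performance holds up along the way. Conservative policy iteration \citep{kakade2002} and trust region policy optimization (TRPO) \citep{schulman2015} address the second concern by bounding the loss that one update can cause. Recent work refines these bounds for long episodes \citep{li2025,qi2026}.

\citet{azizzadenesheli2018} carry this approach to episodic partially observable Markov decision processes (POMDPs). Their method, GTRPO, measures an update by the KL divergence between laws of whole trajectories, a geometry that also appears in \citet{bagnell2003}. Two of their observations motivate this paper. First, such a trust region allows less change in the policy as episodes get longer. Second, a theory of Markovian policies also covers policies with memory, because any part of the history can be counted as part of the observation. They call this choice the observation boundary.

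A one-step guarantee reads the same wherever that boundary is drawn. It does not say where repeated steps can lead. So we ask: \emph{where must the observation boundary be drawn for an optimal policy to be reachable by nearly monotonic trust region steps, and how many steps does this take?}

In a fully observable environment, interpolating occupancy measures shows that all superlevel sets of the return are connected \citep{zeng2023}. Under partial observability, the occupancy measures of Markovian policies obey nonlinear constraints \citep{muller2022}, and monotonic methods are guaranteed only local optima \citep{vanzuijlen2025}. Local optima can survive the addition of memory \citep{icarte2020}. \citet{anderson2026} examine experimentally how windows of length one and two change the landscape. \citet{deweese2026} obtain nearly optimal critical points in discounted problems by optimizing over distributions on deterministic policies, with the sampled policy held fixed for several steps. That construction leaves the original policy class. \citet{sharon2026} compare natural gradient paths with Fisher--Rao geodesics in dually flat families. We know of no earlier sharp bound on the length of, or the loss along, a path in a class of window policies, apart from the elementary cases of no memory and full memory.

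\textbf{In this work}, we determine the worst case of both quantities up to absolute constants, and we show that one path attains both bounds. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering
\caption{Worst-case cost of reaching an optimal policy from the uniform policy. The loss is for small $\delta$, for $k\le H/2$, and for $H$ above an absolute constant.}
\label{tab}
\small
\begin{tabular}{l|c|c}
\toprule
Window length & Steps of radius $\delta$ & Unavoidable loss\\
\midrule
$k=0$ (Markovian) & $\Theta(\sqrt{H/\delta})$ & $\Theta(1)$\\
general $k$ & $\Theta(\sqrt{(1+HA^{-k})/\delta})$ & $\Theta(\min\{1,HA^{-k}\})$\\
$k\ge\log_A(H/\epsilon)$ & $\Theta(\sqrt{1/\delta})$ & $O(\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Further motivation and scope.}~

\textit{Representation and reachability}: Windows are normally used to approximate a good history-dependent policy, under a condition such as filter stability or decodability \citep{cayci2022,efroni2022}. We impose no such condition, and our target is the best policy with the given window. In all our hard instances the optimal policy repeats one action, so memory is not needed to represent it. Memory is needed to get there.

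\textit{Actions as memory}: An agent with a spare bit of memory can toss a coin at the start of an episode and follow one of two policies. The return is then linear in the bias of the coin. A window policy has no spare bit, and the target may already use its whole window. We make room by reserving one or two action patterns at each time. Storing information in one's own actions is an old idea, both in games with bounded recall \citep{lehrer1988} and in RL \citep{peshkin1999}. Freeing part of a model in order to rewrite it is also how \citet{kuditipudi2019} connect solutions of neural networks. The scale $\log_AH$ is that of the longest run in a random sequence \citep{erdos1970}.

\textit{Existence and computation}: Our upper bounds show that good paths exist. They do not show that gradient steps find them. Computing even the endpoint is NP-hard when observations are uninformative \citep{papadimitriou1987}. Our lower bounds apply to every method that respects the trust region, including one that knows the model and has unlimited computation.

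\medskip
\textbf{Summary of contributions.} Write $\Lambda=HA^{-k}$.

$(i)$ In every POMDP we construct a path from the uniform policy to an optimal window policy with $O(\sqrt{(1+\Lambda)/\delta})$ steps and loss $O(\Lambda)$ (Thm.~\ref{thm:upper}).

$(ii)$ We construct POMDPs in which every path of small steps loses $\Omega(\min\{1,\Lambda\})$. For large $\Lambda$ the return must fall almost to zero, even with radius $\delta=o(\Lambda)$ (Thm.~\ref{thm:barrier}).

$(iii)$ We show that $\Omega(\sqrt{(1+\Lambda)/\delta})$ steps are necessary in an MDP with a single state, even if the return is allowed to decrease (Thm.~\ref{thm:steps}).

\section{Preliminaries}

We consider finite POMDPs with horizon $H$ and actions $\A=\{0,\dots,A-1\}$, $A\ge2$. At time $h$, the latent state $x_h$ emits an observation $y_h$. The agent chooses $a_h$, and the environment draws a reward $r_h$ and the next state. The reward may depend on $(x_h,y_h,a_h)$. Time is encoded in states and observations. The return $\sum_h\gamma^{h-1}r_h$ lies in $[0,1]$, and $\eta(\pi)$ is its mean under the trajectory law $P_\pi$ of a policy $\pi$. The upper bounds allow any discount factor $\gamma$. The hard instances have $\gamma=1$.

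For $0\le k\le H$, the \emph{window} at time $h$ is
\[
\omega_h=\big((y_i,a_i)_{\max\{1,h-k\}\le i<h},\;y_h\big).
\]
The class $\Pi_k$ consists of all policies $\pi_h(\cdot|\omega_h)$, and $\M_k=\{P_\pi:\pi\in\Pi_k\}$. Thus $\Pi_0$ is the Markovian class. A policy in $\Pi_1$ sees exactly the arguments of the value function of \citet{azizzadenesheli2018}. We write $u$ for the uniform policy, $\pi^*$ for any maximizer of $\eta$ over $\Pi_k$, and
\[
\Lambda:=HA^{-k}.
\]

For laws $P,P'$ on a finite set, let
\[
\KL(P,P')=\sum P\log\frac{P}{P'},\qquad d(P,P')^2=\sum\big(\sqrt P-\sqrt{P'}\big)^2 .
\]
The Hellinger distance $d$ is a metric, and $\TV\le d\le\sqrt{\KL}$. We write $\KL(\pi,\pi')$ for $\KL(P_\pi,P_{\pi'})$, and $\kl(s,t)$ for the KL divergence between Bernoulli laws with means $s$ and $t$.

\begin{definition}[Trust region path]
A \emph{$\delta$-path} with $n$ steps is a sequence $\pi^{(0)},\dots,\pi^{(n)}$ in $\Pi_k$ in which consecutive policies $\pi,\pi'$ satisfy $\min\{\KL(\pi,\pi'),\KL(\pi',\pi)\}\le\delta$. Its \emph{loss} is
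\[
\max_{i\le j}\big(\eta(\pi^{(i)})-\eta(\pi^{(j)})\big).
\]
\end{definition}

A path improves monotonically exactly when its loss is zero. We allow both orders of the arguments of $\KL$, so the lower bounds cover both. Cor.~\ref{cor:forward} gives the upper bound for the usual order, with the old policy first.

\section{Trust Region Paths}

\subsection{Reachability of an Optimal Policy}

\begin{theorem}[Short and nearly monotonic paths]\label{thm:upper}
For every POMDP, every $k$ and every $\delta\in(0,1]$, there is a $\delta$-path in $\Pi_k$ from $u$ to $\pi^*$ with at most $200\sqrt{(1+\Lambda)/\delta}$ steps and loss at most $56\Lambda$.
\end{theorem}
The proof is in Subsection~\ref{pf:upper}. We have not optimized the constants.

Let $\log^*$ denote the iterated logarithm.

\begin{corollary}[Old policy first]\label{cor:forward}
For $\delta,\epsilon\in(0,1]$, there is a path in $\Pi_k$ from $u$ to a policy of return at least $\eta(\pi^*)-\epsilon$ on which all action probabilities are positive and $\KL(\pi^{(i)},\pi^{(i+1)})\le\delta$ for all $i$. Its loss is at most $56\Lambda+\epsilon$, and its number of steps is
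\[
O\Big(\sqrt{(1+\Lambda)/\delta}+\log^*\frac{HA}{\delta\epsilon}\Big).
\]
\end{corollary}
The proof is in Subsection~\ref{pf:forward}.

For other randomized initial policies, the construction bounds the fall below the initial return.

\begin{corollary}[Other initial policies]\label{cor:soft}
Let $\sigma\in\Pi_0$ have all action probabilities at most $p$, and let $\delta\in(0,1]$. There is a $\delta$-path in $\Pi_k$ from $\sigma$ to $\pi^*$ with at most $200\sqrt{(1+Hp^k)/\delta}$ steps, on which every return is at least $\eta(\sigma)-10Hp^k$.
\end{corollary}
The proof is in Subsection~\ref{pf:soft}.

\subsection{Construction of the Path}\label{sec:construction}

A family $(P_s)_{s\in[0,1]}$ in $\M_k$ is an \emph{arc of weight $S$} if $\KL(P_s,P_t)\le S\,\kl(s,t)$ for all $s,t$. A reversed arc has the same weight. By data processing, a segment $(1-s)P_0+sP_1$ that lies in $\M_k$ is an arc of weight $1$. Our paths consist of at most four arcs.

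Let $k\ge1$. A \emph{plan} is a word $w\in\A^H$, which we identify with the policy that plays it. A \emph{$w$-run} ends at time $h\ge k$ if $a_i=w_i$ for all $h-k<i\le h$. Let $Z$ be a list of one or two plans. A single plan is always called \emph{compatible}. Two plans are compatible if they agree on no $k$ consecutive times and, when $A=2$, on no $k-1$ consecutive times.

\begin{definition}[Filtered policy]
A plan $w\in Z$ is \emph{armed} at time $h\ge k$ if $a_i=w_i$ for $h-k<i<h$, and either $h=k$ or $a_{h-k}\ne w_{h-k}$. Let $B_h=\{w_h:w\text{ is armed at }h\}$. For $\pi\in\Pi_k$ and $s\in[0,1]$, the policy $\pi^{Z,s}$ acts as follows.
\begin{enumerate}
\item It draws a proposal $b_h\sim\pi_h(\cdot|\omega_h)$. The \emph{alarm} $(w,h)$ occurs if $w$ is armed at $h$ and $b_h=w_h$.
\item If an alarm occurs at $h$, it tosses one independent coin with heads probability $s$. On heads it plays the smallest action outside $B_h$, if there is one.
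\item In all other cases it plays $b_h$.
\end{enumerate}
\end{definition}

The window determines which plans are armed, so $\pi^{Z,s}\in\Pi_k$. We have $\pi^{Z,0}=\pi$, and we write $\pi^Z=\pi^{Z,1}$.

\begin{lemma}[Exact mixtures]\label{lem:mix}
If $Z$ is compatible and $\pi\in\Pi_k$, then $\M_k$ contains the convex hull of $P_{\pi^Z}$ and the laws $P_w$, $w\in Z$.
\end{lemma}
The proof is in Subsection~\ref{pf:mix}.

Let $N$ be the number of alarms in an episode, and let $\PP_s,\E_s$ refer to running $\pi^{Z,s}$. Define
\[
S(\pi,Z)=\max_s\E_sN,\qquad \beta(\pi,Z)=\PP_0(N\ge1),\qquad Q(\pi,Z)=\PP_0(N\ge2)+\PP_1(N\ge2).
\]
Here $\beta(\pi,Z)$ is the probability that $\pi$ produces a run of some plan in $Z$. It is at most $S(\pi,Z)$, and at most $\sum_{w\in Z}\beta(\pi,w)$.

\begin{lemma}[Cost of filtering]\label{lem:filter}
Let $\pi\in\Pi_k$.
\begin{enumerate}
\item[(a)] The laws of $\pi^{Z,s}$ form an arc of weight $S(\pi,Z)$.
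\item[(b)] Any two returns on this arc differ by at most $\beta(\pi,Z)$.
\item[(c)] $|\eta(\pi^{Z,s})-(1-s)\eta(\pi)-s\,\eta(\pi^Z)|\le Q(\pi,Z)$ for all $s$.
\item[(d)] If the plans in $Z$ are independent and uniform, then
\[
\E_Z\beta(\pi,Z)\le|Z|\Lambda,\qquad \E_ZQ(\pi,Z)\le(|Z|\Lambda)^2,\qquad \E_ZS(\pi,Z)\le5|Z|\Lambda .
\]
\end{enumerate}
\end{lemma}
The proof is in Subsection~\ref{pf:filter}.

For a compatible $Z$ and a mixture $P^\circ$ of the laws of its plans, these lemmas give the route
\begin{equation}\label{eq:route}
u\ \xrightarrow{\text{ filter }}\ u^Z\ \xrightarrow{\text{ segment }}\ P^\circ\ \xrightarrow{\text{ segment }}\ (\pi^*)^Z\ \xrightarrow{\text{ reversed filter }}\ \pi^* .
\end{equation}
One plan is enough to bound the number of steps. It need not control the loss, because the plans with high return may be the ones whose runs $\pi^*$ produces most often. A second plan lets us keep the return of $P^\circ$ close to $\eta(u)$.

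\section{Limits of Trust Region Methods}

In this section the observation is only the time. A policy in $\Pi_k$ is then a time-inhomogeneous Markov chain of order $k$ on words in $\A^H$. States and rewards will be deterministic functions of the actions, so we identify $P_\pi$ with the law of the word.

\subsection{Barriers to Monotonic Improvement}

\begin{theorem}[Unavoidable loss]\label{thm:barrier}
Let $H\ge4$ and $k\le H/2$. In each case below there is a POMDP with $O(H^3)$ latent states in which the plan $0^H$ has return $1$ and the stated bound holds for all $\delta>0$.
\begin{enumerate}
\item[(i)] If $k\ge1$, every $\delta$-path from $u$ to a policy of return above $3/4$ contains a policy of return at most
\[
\eta(u)-\frac{\min\{1,\Lambda\}}{20}+\frac{2\Lambda}{H}+\frac\delta4 .
\]
\item[(ii)] If $\Lambda\ge320$, then $\eta(u)\ge1/2-8/\Lambda$, and every $\delta$-path from $u$ to a policy of return above $3/4$ contains a policy of return at most $24(2+\delta)/\Lambda$.
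\end{enumerate}
\end{theorem}
The proof is in Subsection~\ref{pf:barrier}. It rests on the fact that, after $k$ zeros, a policy cannot tell whether it has been following the plan $0^H$ or has produced the zeros by chance.

\begin{corollary}[Memory threshold]
Let $\ell(H,A,k)$ be the supremum, over POMDPs and $\delta>0$, of the infimum of the loss over $\delta$-paths from $u$ to an optimal policy in $\Pi_k$. For $H\ge64000$ and $k\le H/2$,
\[
\tfrac1{25}\min\{1,\Lambda\}\le\ell(H,A,k)\le\min\{1,56\Lambda\}.
\]
\end{corollary}
The upper bound is Thm.~\ref{thm:upper}. For the lower bound let $\delta\to0$, and use (ii) if $\Lambda\ge320$. Otherwise $k\ge1$ and $2\Lambda/H\le\min\{1,\Lambda\}/100$, so (i) applies. Within this range of $k$, the window needed to keep the loss below a small $\epsilon$ has length $\log_A(H/\epsilon)+O(1)$.

\begin{remark}\label{rem:det}
Some randomness in the initial policy is necessary. In the POMDP of (i), for any $1\le k\le H-2$, the plan $1\,0^{H-2}\,1$ has return $3/4$. The same proof shows that every $\delta$-path from it to a better policy passes through a return of at most $1/2+\delta/4$.
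\end{remark}

\subsection{Number of Trust Region Steps}

\begin{theorem}[Unavoidable steps]\label{thm:steps}
There is an absolute constant $c>0$ such that the following holds for all $H,A,k$ and $\delta>0$. In the MDP with one state per time and rewards $r_h=\one\{a_h=0\}/H$, every $\delta$-path in $\Pi_k$ from $u$ to a policy of return at least $9/10$ has at least $c\sqrt{(1+\Lambda)/\delta}$ steps.
\end{theorem}
The proof is in Subsection~\ref{pf:steps}.

The difficulty is that a policy with memory can make one cheap change early in the episode and carry its effect to all later times. We show that an effect cannot be carried through a stretch of time on which the policy is still nearly uniform. For $k\ge1$, write $W_h=(a_{h-k+1},\dots,a_h)$, let $U$ be the uniform law on $\A^{3k}$, and define $\alpha>0$ by
\[
\alpha^2=c_0\,kA^{-k},\qquad c_0=\frac1{108\cdot24^4}.
\]

\begin{lemma}[Nearly uniform chains forget]\label{lem:forget}
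Let $\mu$ be a law on $\A^{3k}$ whose first $k$ letters have any law, and whose later letters are drawn from given kernels that depend on the previous $k$ letters. Let $K$ be the transition matrix from $W_k$ to $W_{3k}$ defined by these kernels. If $d(\mu,U)\le2\alpha$, then $d(\nu K,\nu'K)\le\frac12d(\nu,\nu')$ for all laws $\nu,\nu'$ on $\A^k$.
\end{lemma}
The proof is in Subsection~\ref{pf:forget}. The factor $k$ in $\alpha^2$ is what makes Thm.~\ref{thm:steps} tight.

Cut the episode into $\lfloor H/(3k)\rfloor$ consecutive blocks of length $3k$, ignoring the remainder. Let $\mu_j$ be the law of block $j$ under $\pi$, and define the vector $\phi(\pi)$ by
\[
\phi_j(\pi)=\min\{\alpha,\,d(\mu_j,U)\}.
\]

\begin{lemma}[Progress in one step]\label{lem:lip}
For all $\pi,\pi'\in\Pi_k$, we have $\|\phi(\pi)-\phi(\pi')\|_2\le3\sqrt{\KL(\pi,\pi')}$.
\end{lemma}
The proof is in Subsection~\ref{pf:lip}.

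\section{Conclusion}

The observation boundary determines what a sequence of trust region steps can achieve. Below window length $\log_AH$, each additional remembered step divides the worst-case number of updates by about $\sqrt A$, and a constant loss can be unavoidable. Above it, the number of updates no longer depends on the horizon, and each additional step divides the worst-case loss by about $A$.

It remains open when such paths can be found efficiently. In the MDP of Thm.~\ref{thm:steps}, an update that reweights actions by their advantages never starts to use the window. It stays in $\Pi_0$, and so needs $\Omega(\sqrt{H/\delta})$ steps for every $k$. A method that attains the shorter length has to correlate its actions although the advantage function gives it no reason to.

\appendix
\section{Appendix}

\subsection{Proof of Lem.~\ref{lem:mix}}\label{pf:mix}

Compatibility gives $B_h\ne\A$. Indeed $|B_h|\le|Z|\le2$, and two plans armed at the same time agree on the preceding $k-1$ times. So $\pi^Z$ never plays an action in $B_h$. The first $w$-run of an episode ends at a time when $w$ is armed. Hence $\pi^Z$ produces no run of any plan in $Z$.

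We now use the passage from mixed to behavioral strategies \citep{kuhn1953}. Give the components $\sigma\in\{\pi^Z\}\cup Z$ weights $c_\sigma$ that sum to one, and put
\[
q_h=\sum_\sigma c_\sigma\prod_{i\le h}\sigma_i(a_i|\omega_i).
\]
Under the mixture, the probability of a trajectory is $q_H$ times a factor that depends only on the environment. So the history-dependent policy $q_h/q_{h-1}$ generates the mixture.

For $h\le k$ the window is the whole observed history. For $h>k$, on any history of positive probability, exactly one component contributes to $q_{h-1}$. It is the plan $w$ if a $w$-run ends at $h-1$, and it is $\pi^Z$ if no run does. The window identifies this component, and $q_h/q_{h-1}$ is its action probability. The mixture is therefore generated by a policy in $\Pi_k$. \qed

\subsection{Proof of Lem.~\ref{lem:filter}}\label{pf:filter}

An \emph{outcome} consists of the trajectory, the proposals and the coins that were tossed. At most $N$ coins are tossed.

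(a) Only the law of the coins depends on $s$. By the chain rule, the divergence between the outcome laws at $s$ and $t$ is at most $(\E_sN)\,\kl(s,t)$. Data processing gives the claim.

(b) The processes for any two values of $s$ can be coupled to agree until the first alarm. An alarm occurs with probability $\beta(\pi,Z)$, and returns lie in $[0,1]$.

(c) Consider a second process that draws one coin in advance and reuses it at every alarm. It is the mixture of the processes at $0$ and $1$, with weights $1-s$ and $s$. It can be coupled to agree with the process at $s$ unless it has at least two alarms. That event has probability at most $Q(\pi,Z)$.

(d) Fix $s$ and let $Z$ be random. For each plan $w$ in the list, define
\[
X^w_h=\begin{cases}\one\{b_h=w_h\}&\text{if $w$ is armed at $h$},\\ \one\{a_h=w_h\}&\text{otherwise.}\end{cases}
\]
The window, the proposal and the set of armed plans at time $h$ depend only on plan letters before $h$. Given these, reveal the letters $w_h$ of the armed plans, then toss the coin if needed. This determines $a_h$. Then reveal the letters of the other plans. Each letter is uniform when revealed, and it is compared with an action that is already determined. So all the $X_h^w$ are independent Bernoulli$(1/A)$ variables.

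A replacement action is never in $B_i$, so $a_i=w_i$ implies $X_i^w=1$. The alarm $(w,h)$ therefore forces $X_i^w=1$ for all $i\in(h-k,h]$. Suppose that $(w,h)$ and $(w,h')$ both occur, with $h<h'$. Then $a_{h'-k}\ne w_{h'-k}$, while $a_i=w_i$ for $h-k<i<h$. Thus $h'-k\ge h$, and the two intervals are disjoint. It follows that any $j$ prescribed alarms occur together with probability at most $A^{-kj}$.

There are at most $|Z|H$ possible alarms. Union bounds over single alarms and over pairs give the first two claims. Expanding $4^N=(1+3)^N$ over sets of alarms gives
\begin{equation}\label{eq:mgf}
\E_Z\E_s4^N\le(1+3A^{-k})^{|Z|H}\le e^{3|Z|\Lambda}.
\end{equation}

It remains to handle the maximum over $s$. For fixed $Z$, an outcome with $i$ heads and $j$ tails has probability $C s^i(1-s)^j$, where $C$ does not depend on $s$. Moreover
\[
s^i(1-s)^j\le\binom{i+j}{i}^{-1}=(i+j+1)\int_0^1t^i(1-t)^j\,dt,
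\]
and $i+j+1\le2^N$. Hence
\[
2^{S(\pi,Z)}\le\max_s\E_s2^N\le\int_0^1\E_t4^N\,dt .
\]
Jensen's inequality and \eqref{eq:mgf} give $\E_ZS(\pi,Z)\le3|Z|\Lambda/\log2\le5|Z|\Lambda$. \qed

\subsection{Proof of Thm.~\ref{thm:upper}}\label{pf:upper}

\paragraph{From arcs to steps.} Consider an arc of weight $S\ge1$. Put $n=\lceil10\sqrt{S/\delta}\rceil$, $\theta_i=i\pi/n$ and $s_i=(1-\cos\theta_i)/2$, where $\pi$ denotes the number in this paragraph. If $0<j<n$ and $|i-j|=1$, then $\sin\theta_j\ge2/n$, and so
\begin{equation}\label{eq:grid}
\kl(s_i,s_j)\le\frac{(s_i-s_j)^2}{s_j(1-s_j)}=\frac{(\cos\theta_i-\cos\theta_j)^2}{\sin^2\theta_j}\le\frac{\pi^2}{n^2}\Big(1+\frac{\pi/n}{\sin\theta_j}\Big)^2\le\frac{100}{n^2}.
\end{equation}
Policies with laws $P_{s_0},\dots,P_{s_n}$ thus form a $\delta$-path. Every step but the last meets the bound with the old policy first. Four arcs of weight $20(1+\Lambda)$ need at most $200\sqrt{(1+\Lambda)/\delta}$ steps.

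Define the loss of an arc as for a path. Loss is subadditive under concatenation, and discretization does not increase it. So it suffices to join $u$ to $\pi^*$ by at most four arcs of weight $20(1+\Lambda)$ with overall loss at most $56\Lambda$.

\paragraph{Large $\Lambda$.} If $\Lambda\ge1/56$, the bound on the loss is automatic. For $k=0$, the policies $(1-s)u+s\pi^*$ use one coin per time step, so they form an arc of weight $H=\Lambda$. For $k\ge1$, put
\[
S(Z)=S(u,Z)+S(\pi^*,Z).
\]
By Lem.~\ref{lem:filter}(d), some plan $v$ has $S(v)\le10\Lambda$. Use route \eqref{eq:route} with $Z=(v)$.

\paragraph{Small $\Lambda$.} Let $\Lambda<1/56$, and write $\eta_0=\eta(u)$, $\eta^*=\eta(\pi^*)$ and $\beta(w)=\beta(\pi^*,w)$. Every plan has $\eta(w)\le\eta^*$ and $\beta(u,w)\le\Lambda$. A uniform plan has $\E\,\eta(w)=\eta_0$.

Call a pair $Z=(v,w)$ \emph{bad} if it is incompatible, if $S(Z)>20$, or if $Q(\pi^*,Z)>4\Lambda$. For independent uniform plans, the first event has probability at most $2\Lambda$ by a union bound. Each of the other two has probability at most $\Lambda$, by Lem.~\ref{lem:filter}(d) and Markov's inequality. Since $\E S(v)\le10\Lambda$, we can fix a plan $v$ with
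\[
S(v)+\PP_w\big((v,w)\text{ is bad}\big)\le14\Lambda .
\]
In particular $\beta(v)\le14\Lambda$.

\emph{Case 1: $\eta(v)\ge\eta_0$.} Use \eqref{eq:route} with $Z=(v)$. All weights are at most $1$. By Lem.~\ref{lem:filter}(b),
\[
\eta(u^Z)\le\eta(v)+\Lambda,\qquad \eta((\pi^*)^Z)\ge\eta^*-14\Lambda\ge\eta(v)-14\Lambda .
\]
The return is affine on a segment. The four arcs therefore lose at most $\Lambda$, $\Lambda$, $14\Lambda$ and $14\Lambda$.

\emph{Case 2: $\eta(v)<\eta_0$.} The function $f(w)=\max\{0,\eta(w)-\beta(w)\}$ takes values in $[0,1]$ and has mean at least $\eta_0-\Lambda$. Bad pairs have probability at most $14\Lambda<1$. So there is a $w$ such that $Z=(v,w)$ is not bad and $f(w)\ge\eta_0-15\Lambda$. Since $\eta(w)\ge f(w)$ and $\eta(v)<\eta_0$, some mixture $P^\circ$ of $P_v$ and $P_w$ has return in $[\eta_0-15\Lambda,\eta_0]$. By Lem.~\ref{lem:filter}(b) and $\eta^*\ge\eta(w)$,
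\[
\eta((\pi^*)^Z)\ge\max\{0,\eta^*-\beta(w)-\beta(v)\}\ge f(w)-\beta(v)\ge\eta_0-29\Lambda .
\]
Use \eqref{eq:route} with this $Z$ and $P^\circ$. All weights are at most $20$. The first three arcs lose at most $2\Lambda$, $17\Lambda$ and $29\Lambda$. On the fourth, Lem.~\ref{lem:filter}(c) keeps the return within $4\Lambda$ of the affine function that runs from $\eta((\pi^*)^Z)$ to $\eta^*$. This function is nondecreasing, because $(\pi^*)^Z\in\Pi_k$. The fourth arc thus loses at most $8\Lambda$, and the total is at most $56\Lambda$. \qed

\subsection{Proof of Cor.~\ref{cor:forward}}\label{pf:forward}

Put $\xi=(\delta\epsilon/(10HA))^4$, $S=20(1+\Lambda)$ and $\kappa=\delta/(2S)$. Discretize the arcs above with radius $\delta/2$. We refine the last step of each arc.

Let $e_0=1-s_{n-1}$, so that $e_0\le\kappa$, and set $e_{i+1}=e_i\exp(-\kappa/e_i)$. Then
\[
\kl(1-e_i,1-e_{i+1})\le e_i\log(e_i/e_{i+1})=\kappa,\qquad \kappa/e_{i+1}\ge\exp(\kappa/e_i).
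\]
Visit the parameters $1-e_i$ until $e_i\le\kappa\xi^2$, which takes $O(\log^*(1/\xi))$ steps. Then move to the end of the arc. For that move, $S\,\kl(1,1-e_i)\le2Se_i\le\xi^2$. Every step $\sigma\to\sigma'$ of the resulting path satisfies
\[
\KL(\sigma,\sigma')\le\delta/2\qquad\text{or}\qquad\KL(\sigma',\sigma)\le\xi^2 .
\]

Replace each policy $\sigma$ by $\hat\sigma=(1-\xi)\sigma+\xi u$. This fixes $u$ and moves each trajectory law by at most $H\xi\le\epsilon/2$ in total variation. The claims on the loss and on the final return follow.

By the chain rule, $\KL(\hat\sigma,\hat\sigma')=\E_{\hat\sigma}g$, where
\[
g=\sum_h\KL\big(\hat\sigma_h(\cdot|\omega_h),\hat\sigma'_h(\cdot|\omega_h)\big)\in[0,L],\qquad L=H\log(A/\xi).
\]
Note that $H\xi L\le H^2\sqrt{A\xi}\le\delta/100$. For a step of the first kind, joint convexity gives $\E_\sigma g\le\delta/2$. So $\E_{\hat\sigma}g\le\delta/2+H\xi L\le\delta$.

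For a step of the second kind, the $\chi^2$ bound on $\KL$ and Pinsker's inequality give, at every window,
\[
\KL(\hat\sigma_h,\hat\sigma'_h)\le\frac A\xi\|\sigma_h-\sigma'_h\|_1^2\le\frac{2A}\xi\,\KL(\sigma'_h,\sigma_h).
\]
Hence $\E_{\sigma'}g\le2A\xi$. Also $\TV(P_{\hat\sigma},P_{\sigma'})\le H\xi+\xi$. So $\E_{\hat\sigma}g\le2A\xi+2H\xi L\le\delta$. \qed

\subsection{Proof of Cor.~\ref{cor:soft}}\label{pf:soft}

For $k=0$, use the arc $(1-s)\sigma+s\pi^*$. For $k\ge1$, put $\Lambda_p=Hp^k$. Let a plan now be a deterministic Markovian policy $w$, and read $w_h$ as $w_h(y_h)$ in Subsection~\ref{sec:construction}. The window contains the observations needed to recognize runs and armed plans. For a single plan, the proofs of Lem.~\ref{lem:mix} and Lem.~\ref{lem:filter}(a,b) are therefore unchanged.

Draw the entries $w_h(y)\sim\sigma_h(\cdot|y)$ independently, so that $\E\,\eta(w)=\eta(\sigma)$. In the proof of Lem.~\ref{lem:filter}(d), each $X_h^w$ now has conditional mean at most $p$ given the past. So any $j$ prescribed alarms have probability at most $p^{kj}$, and (d) holds with $\Lambda_p$ in place of $\Lambda$.

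With $S(w)=S(\sigma,w)+S(\pi^*,w)$, some plan thus satisfies
\[
\eta(w)-S(w)\ge\eta(\sigma)-10\Lambda_p .
\]
In particular $S(w)\le1+10\Lambda_p$. Follow \eqref{eq:route} from $\sigma$ with $Z=(w)$. Returns on the first arc are at least $\eta(\sigma)-\Lambda_p$, since $\beta(\sigma,w)\le\Lambda_p$. Returns on the last arc are at least $\eta(\pi^*)-S(w)\ge\eta(w)-S(w)$. On the two segments the return is affine, and their common endpoint has return $\eta(w)$. The number of steps follows from \eqref{eq:grid}. \qed

\subsection{Proof of Thm.~\ref{thm:barrier}}\label{pf:barrier}

In both POMDPs the only reward is paid at time $H$, and it is a function of the word $a$. The latent state stores the time, the length of the current run of zeros, and either three flags or the counter $D$ below.

Let $D$ count the times $h>k$ with $a_{h-k}=\dots=a_{h-1}=0$ and $a_h\ne0$. Under $u$ its mean is
\[
\lambda=(H-k)(1-1/A)A^{-k}\ge\Lambda/4 .
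\]
Any two of the counted events are disjoint or independent, so the variance of $D$ is at most $\lambda$. The second moment method and Chebyshev's inequality give
\begin{equation}\label{eq:D}
P_u(D\ge1)\ge\frac\lambda{1+\lambda}\ge\frac{\min\{1,\Lambda\}}5,\qquad P_u(D\ge\lambda/2)\ge1-\frac{16}\Lambda .
\end{equation}

\paragraph{Part (i).} Define three sets of words:
\begin{itemize}
\item $G$: words that contain $0^k$ but neither begin nor end with it;
\item $C_1$: words that begin with $0^k$ and do not end with it;
\item $C_2$: words that end with $0^k$ and do not begin with it.
\end{itemize}
The reward is $1$ on $0^H$, $3/4$ on $G$, $0$ on $C_1\cup C_2$, and $1/2$ elsewhere. For $P\in\M_k$, write $p=P(0^H)$ and $m=P(G)$. We claim that
\begin{equation}\label{eq:swap}
mp\le P(C_1)P(C_2).
\end{equation}

We exchange tails as in \citet{karlin1959}. For $a\in G$, let $h$ be the time at which its first block $0^k$ ends, and put
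\[
a'=0^h\,a_{h+1}\cdots a_H\in C_1,\qquad a''=a_1\cdots a_h\,0^{H-h}\in C_2 .
\]
The words $a$ and $0^H$ have the same $k$ letters ending at $h$. The Markov property gives $P(a)P(0^H)=P(a')P(a'')$. The map $a\mapsto(a',a'')$ is injective, because $h$ can be read from $a''$. Summing over $G$ proves \eqref{eq:swap}.

It follows that the return under $P$ satisfies
\begin{equation}\label{eq:eta}
\eta=\frac12+\frac m4+\frac p2-\frac{P(C_1)+P(C_2)}2\le\frac12+\frac m4+\frac p2-\sqrt{mp}\le\frac12+\frac{g^2}2,
\end{equation}
where $g=\sqrt m-\sqrt p$. If $g\ge0$, the middle bound is at most $3/4$. So the last policy of the path has $g<0$. The uniform policy has $g\ge0$, since $1\,0^{H-2}\,1\in G$.

Consider a step $P\to P'$ from $g\ge0$ to $g'<0$. The sets $G$ and $\{0^H\}$ are disjoint, so data processing gives $|g-g'|\le\sqrt2\,d(P,P')\le\sqrt{2\delta}$. One of $g^2$ and $(g')^2$ is thus at most $\delta/2$. By \eqref{eq:eta}, that policy has return at most $1/2+\delta/4$. This argument uses only $1\le k\le H-2$ and $g\ge0$ at the start, so it also proves Remark~\ref{rem:det}.

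Finally, $P_u(G)\ge P_u(D\ge1)-2A^{-k}$ and $P_u(C_i)\le A^{-k}$. By \eqref{eq:D},
\[
\eta(u)\ge\frac12+\frac{\min\{1,\Lambda\}}{20}-2A^{-k}.
\]
Since $A^{-k}=\Lambda/H$, this proves (i).

\paragraph{Part (ii).} The reward is $1$ on $0^H$, $1/2$ on $\{D\ge\lambda/2\}$, and $0$ elsewhere. With $p=P(0^H)$ and $m=P(D\ge\lambda/2)$, the return is $p+m/2$. The bound on $\eta(u)$ follows from \eqref{eq:D}.

For a policy in $\Pi_k$ and $h>k$, let $q_h$ be the probability of a nonzero action at time $h$ after $k$ zeros. Then $p\le\prod_{h>k}(1-q_h)$. Successive conditioning gives $\E2^D\le\prod_{h>k}(1+q_h)$. Hence $p\,\E2^D\le1$, and Markov's inequality yields
\[
mp\le\rho^2,\qquad\text{where }\rho:=2^{-\lambda/4}\le e^{-\Lambda/24}.
\]
The uniform policy has $m>\rho$, and so $p\le\rho$. The last policy has $p>1/4>\rho$. Some step $P\to P'$ therefore has $p\le\rho<p'$, and then $m'\le\rho$.

For every event $E$, data processing gives $\KL(P,P')\ge P(E)\log(1/P'(E))-\log2$. If $\KL(P,P')\le\delta$, take $E=\{D\ge\lambda/2\}$ to get $m\le24(1+\delta)/\Lambda$. If instead $\KL(P',P)\le\delta$, exchange the roles and take $E=\{0^H\}$ to get $p'\le24(1+\delta)/\Lambda$. In either case one of the two policies has return at most
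\[
\rho+\frac{24(1+\delta)}\Lambda\le\frac{24(2+\delta)}\Lambda .
\]
This proves (ii). \qed

\subsection{Proof of Lem.~\ref{lem:forget}}\label{pf:forget}

We use the following theorem of \citet{cohen1993}. If any two rows of a stochastic matrix are within total variation $\theta$, then applying the matrix to two laws multiplies each $f$-divergence between them by at most $\theta$. This applies to $d^2$.

Let $\epsilon=1/24$. Let $L_h=A^h\mu(a_1\cdots a_h)$ be the likelihood ratio of a prefix, and let $B$ be the set of words with $|L_h-1|>\epsilon$ for some $h\le3k$. Cut each word at the first such $h$, or keep all of it if there is none. The inequality $|z-1|>\epsilon$ implies $|\sqrt z-1|\ge\epsilon/3$. Data processing for the cutting map therefore gives $d(\mu,U)^2\ge U(B)\,\epsilon^2/9$. Hence
\begin{equation}\label{eq:B}
U(B)\le\frac{36\alpha^2}{\epsilon^2}=\frac{\epsilon^2}3\,kA^{-k}.
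\end{equation}

We claim that some $h\in\{k,\dots,2k-1\}$ satisfies
\begin{equation}\label{eq:layer}
U(B\mid W_h=z)\le\epsilon\qquad\text{for every }z\in\A^k .
\end{equation}
Otherwise, choose a violating $z_h$ for each of these $k$ times, and put $Y=\sum_h\one\{W_h=z_h\}$. Then $\E_U[Y\one_B]>\epsilon kA^{-k}$. Two windows at distance $i<k$ cover $k+i$ letters, so
\[
\E_UY^2\le kA^{-k}\Big(1+2\sum_{i\ge1}A^{-i}\Big)\le3kA^{-k}.
\]
Cauchy--Schwarz gives $U(B)>\epsilon^2kA^{-k}/3$, which contradicts \eqref{eq:B}.

Fix $h$ as in \eqref{eq:layer}, and let $K'$ be the transition matrix from $W_h$ to $W_{h+k}$. For each $z$, there is a prefix of length $h$ ending in $z$ given which $B$ has $U$-probability at most $\epsilon$. For at least a fraction $1-\epsilon$ of its continuations $z'\in\A^k$, both $L_h$ and $L_{h+k}$ lie in $[1-\epsilon,1+\epsilon]$. For these $z'$, the Markov property gives
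\[
K'(z,z')=A^{-k}L_{h+k}/L_h\ge(1-2\epsilon)A^{-k}.
\]
So every row of $K'$ is within total variation $3\epsilon$ of uniform, and any two rows are within $1/4$. Thus $K'$ multiplies $d$ by at most $1/2$. The matrix $K$ is a product of stochastic matrices, one of which is $K'$, and the others do not increase $d$. \qed

\subsection{Proof of Lem.~\ref{lem:lip}}\label{pf:lip}

Assume that $\KL(\pi,\pi')$ is finite. For a time interval $I$, put
\[
\kappa(I)=\sum_{h\in I}\E_\pi\,\KL\big(\pi_h(\cdot|\omega_h),\pi'_h(\cdot|\omega_h)\big).
\]
By the chain rule, these quantities sum to at most $\KL(\pi,\pi')$ over disjoint intervals.

Let $t_j=3k(j-1)+k$, so that $W_{t_j}$ consists of the first $k$ letters of block $j$. Let $\nu_j,\nu'_j$ be its laws under $\pi,\pi'$, and let $\mu_j,\mu_j'$ be the laws of the whole block. Put
\[
e_j=d(\nu_j,\nu_j'),\qquad \kappa_j=\kappa\big((t_j,t_j+2k]\big),\qquad \Delta_j=|\phi_j(\pi)-\phi_j(\pi')|.
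\]
Let $\tilde\mu_j$ be the block law that starts from $\nu_j$ and continues with $\pi'$. Then $d(\mu_j,\tilde\mu_j)\le\sqrt{\kappa_j}$ and $d(\tilde\mu_j,\mu'_j)=e_j$. With $J=\{j:\Delta_j>\sqrt{\kappa_j}\}$, we get
\begin{equation}\label{eq:Delta}
\Delta_j\le\sqrt{\kappa_j}+e_j\one\{j\in J\}\qquad\text{for all }j.
\end{equation}

Let $j\in J$. Then $\sqrt{\kappa_j}<\Delta_j\le\alpha$. Since $\Delta_j>0$, at least one of $\mu_j,\mu_j'$ is within $\alpha$ of $U$. So at least one of $\tilde\mu_j,\mu_j'$ is within $2\alpha$ of $U$. Both of these laws use the kernels of $\pi'$ after the first $k$ letters. By Lem.~\ref{lem:forget}, the transition matrix of $\pi'$ from $W_{t_j}$ to $W_t$ multiplies $d$ by at most $1/2$, for every $t\ge t_j+2k$.

Now let $j<j'$ be consecutive elements of $J$. Compare $\nu_{j'}$ and $\nu'_{j'}$ with the law of $W_{t_{j'}}$ obtained by starting from $\nu_j$ and continuing with $\pi'$. The triangle inequality gives
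\[
e_{j'}\le\sqrt{\kappa\big((t_j,t_{j'}]\big)}+\tfrac12e_j .
\]
The first element $j$ of $J$ satisfies $e_j\le\sqrt{\kappa((0,t_j])}$. These intervals are disjoint, so Minkowski's inequality gives
\[
\|e\|_{\ell^2(J)}\le\sqrt{\KL(\pi,\pi')}+\tfrac12\|e\|_{\ell^2(J)} .
\]
Thus $\|e\|_{\ell^2(J)}\le2\sqrt{\KL(\pi,\pi')}$. The lemma follows from \eqref{eq:Delta} and $\sum_j\kappa_j\le\KL(\pi,\pi')$. \qed

\subsection{Proof of Thm.~\ref{thm:steps}}\label{pf:steps}

Let the path have $n$ steps and end at $\pi$. Since $\eta(u)\le1/2$,
\begin{equation}\label{eq:trivial}
n\sqrt\delta\ge d(P_u,P_\pi)\ge\TV(P_u,P_\pi)\ge2/5 .
\end{equation}
It remains to bound $n\sqrt\delta$ below by a constant times $\sqrt\Lambda$.

If $k=0$, all laws are products. Let $v_h$ be the probability that $a_h=0$. Additivity of $\KL$ shows that one step moves the vector $v$ by at most $\sqrt\delta$ in Euclidean norm. Over the path, the average of its coordinates rises by at least $2/5$. So $n\sqrt\delta\ge\frac25\sqrt H=\frac25\sqrt\Lambda$.

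If $k\ge1$ and $H<3k$, then $\Lambda\le3k2^{-k}\le3/2$, and \eqref{eq:trivial} suffices.

Otherwise the blocks cover at least half of the episode, so there are at least $H/(6k)$ of them. Under $\pi$, the expected number of nonzero actions is at most $H/10$. In at least half of the blocks, the expected fraction of nonzero actions is therefore at most $2/5$. Under $U$ this fraction is at least $1/2$. These blocks have $d(\mu_j,U)\ge1/10\ge\alpha$, and hence
\[
\|\phi(\pi)\|_2^2\ge\frac H{12k}\,\alpha^2=\frac{c_0\Lambda}{12}.
\]
We have $\phi(u)=0$. By Lem.~\ref{lem:lip}, applied in whichever order has divergence at most $\delta$, each step moves $\phi$ by at most $3\sqrt\delta$. Therefore $3n\sqrt\delta\ge\sqrt{c_0\Lambda/12}$. \qed

\end{document}
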